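# Counting Beliefs in Distributed POMDPs: Encoding Size and Membership in NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal finite-horizon planning for a team is NEXP-complete in general, and NP-complete for a few restricted forms of interaction. Shen, Becker and Lesser proposed that a class of such problems is in NP exactly when the agents' histories have encodings of polynomial size. We strengthen the sufficiency half of this statement and replace the necessity half, which is false as stated.

For arbitrary classes, membership in NP already follows if some optimal deterministic policy generates a process of polynomial rank. This rank can be exponentially smaller than every encoding. We then fix the number of agents and consider any class of interaction protocols, combined with arbitrary local tasks, rewards and cut-off times. Such a class is polynomially encodable if and only if an explicit index, which counts an agent's possible beliefs, is polynomially bounded. Without synchronization, the index is exactly the worst-case size of the smallest encoding. A polynomial index is also equivalent to membership in NP, under a hypothesis that tautology for circuits with logarithmically many inputs has no nondeterministic circuits of fixed polynomial size. An unconditional proof of this last equivalence would separate NP from PSPACE. All results concern exact optimization.

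**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Distributed POMDP, Interaction Protocol, Memory, Complexity

## 1. INTRODUCTION

An agent that shares a goal with others may have to reason about everything they could have seen. Finite-horizon planning for such teams is NEXP-complete [5]. It drops to NP-complete when the agents are linked only by their reward [4], or when they may also synchronize their views of the world [10]. One would like a single criterion that says when this drop occurs.

Shen, Becker and Lesser [18] proposed one. They call a class *polynomially encodable* if optimal policies need only polynomially many summaries of each agent's history. Their Theorem 2 places such classes in NP, and their Theorem 3 asserts that no other class is in NP. Two difficulties remain. First, the criterion refers to an optimal policy, so it comes with no test that can be applied to the dynamics. Second, the proof of necessity assumes that an NP certificate must be a policy table. Section 5 gives a class in P that needs exponential encodings.

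This paper proves three results about exact, finite-horizon planning with a fixed number of agents.

1. **A weaker sufficient condition.** Any class with optimal deterministic policies of polynomial *rank* is in NP (Theorem 1). Polynomial encodings imply polynomial rank, and the converse fails by an exponential margin.

2. **An exact and testable measure of encoding size.** We separate a problem into an interaction protocol and the agents' local tasks. The *index* of a protocol counts the beliefs an agent can hold about the protocol's state and the other agents' histories. It is computable in time polynomial in its value and the size of the protocol. For protocols without synchronization, it equals the size of the smallest encoding in the worst case over tasks, rewards and cut-off times. With synchronization, the bounds differ by a factor polynomial in the instance size (Theorems 2 and 3).

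3. **A converse for every class of protocols.** Take any class of protocols, with arbitrary tasks, rewards and cut-off times. Polynomial index, polynomial encodability and polynomial rank are equivalent, and they imply membership in NP. Under Hypothesis H of Section 3.4, a lower bound on nondeterministic circuits, membership in NP implies all three (Theorem 5).

The main work is in the lower bounds. They must apply to a protocol about which we know only that it creates many beliefs. We let the other agents compress those beliefs into a single number, using one bit of state each. We then give the informed agent a local task whose value evaluates a Boolean circuit on the digits of that number.

Research after [18] has classified particular models. Allen and Zilberstein [2] showed that several small relaxations of independence restore NEXP-completeness. Liu, You and Zhang [13] give hardness results and tractable cases for particular information structures. Closest to our index is the lossless clustering of Oliehoek et al. [15], which merges histories that induce the same belief under a given past policy. The upper bound in Theorem 2 adapts their argument and adds the synchronization argument of [10, 18]. We know of no earlier converse that covers all classes of protocols. The form of Theorem 5 follows Grohe's classification of tractable classes of constraint structures [11].

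Several tools are borrowed. Theorem 1 combines the realization theory of weighted automata [6] with a pairwise consistency test like that of Tsitsiklis [19]. Comparing automata by inner products appears in [8]. Lemma 2 is a version of the known decomposition of piecewise linear networks into differences of convex ones [12]; see [9] for a related representation by two-player games. Digit extraction by such networks is used in [3], and the simulation of monotone circuits by MDPs comes from [17].

Section 2 defines the models, and Section 3 proves the results. Section 4 applies them to specific protocols. Section 5 gives the examples that limit any converse, and Section 6 concludes.

## 2. FORMAL MODELS

The number of agents is a constant $k\ge2$. Tables are explicit, their entries are rationals written in binary, and horizons are written in unary. For an instance or a protocol, $|\cdot|$ is the length of its description. A symbol without an agent subscript denotes the tuple or product over all agents, and the subscript $-i$ omits agent $i$.

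**Definition 1.** *A **DEC-POMDP instance** $I$ has a finite set $G$ of global states, an initial state $g_0$, a horizon $H$, finite sets $U_i$ of decisions and $Y_i$ of observations, kernels $P_t(g',y\mid g,u)$, rewards $R_t(g,u)$, and a threshold $K$. A policy for agent $i$ maps its past observations to a decision. The question is whether some joint policy has expected total reward at least $K$.*

Policies are deterministic throughout, which loses no value. A DEC-MDP is the case in which $y$ determines $g'$. A class of instances is *in NP* if some polynomial-time verifier is correct on all instances of the class. The verifier need not recognize the class.

To study a form of interaction on its own, we separate it from the work that each agent does alone.

**Definition 2.** *A **protocol** $D$ has a length $T\ge1$, a finite state set $S$ with initial state $s_0$, finite sets $A_i$ of actions and $O_i$ of signals, kernels $\Lambda_t(s',o\mid s,a)$ for $1\le t\le T$, and a possibly empty set $S^*\subseteq S$ of synchronizing states.*

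The kernels are unrestricted. A protocol can describe shared sensors, physical influence, or messages that are private, delayed or corrupted.

**Definition 3.** *An **instance over $D$** consists of $D$, a cut-off time $0\le\tau\le T$, a horizon $H\ge\tau$, a task for each agent, rewards $R_t(s,x,u)$ and a threshold. Agent $i$'s **task** has a finite state set $X_i$, an initial state, decisions $U_i$, and kernels $\alpha_{i,t}$ and $Q_{i,t}$. In global state $(s,x)$, step $t$ proceeds as follows.*

- *The agents choose decisions $u$ and receive $R_t(s,x,u)$.*
- *If $t\le\tau$, actions $a_i\sim\alpha_{i,t}(\cdot\mid x_i,u_i)$ are drawn independently, and then $(s',o)\sim\Lambda_t(\cdot\mid s,a)$. Otherwise $s'=s$ and $a_i=o_i=\bot$.*
- *Task states $x_i'\sim Q_{i,t}(\cdot\mid x_i,u_i,a_i,o_i)$ are drawn independently.*
- *Agent $i$ observes $(a_i,o_i,x_i')$. If $t\le\tau$ and $s'\in S^*$, a **synchronization** occurs and every agent also observes $(s',x')$.*

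*For a class $\mathcal C$ of protocols, $\mathrm{Plan}(\mathcal C)$ is the class of all instances over members of $\mathcal C$.*

Since $k$ is fixed, such an instance can be put in the form of Definition 1 in polynomial time.

If the joint signal determines the protocol state, we obtain a DEC-MDP by showing each agent its last signal again at every step after the cut-off. This reveals nothing new. It weakens the encoding bound of Theorem 3 by at most a factor $|O_i|$, so Theorem 5 also holds for these DEC-MDPs.

## 3. INTERACTIONS OF POLYNOMIAL INDEX

We first treat arbitrary classes of instances. We then define the index of a protocol and relate it to memory and complexity.

### 3.1 Encodings and Rank

**Definition 4 (adapted from [18]).** *An **encoding** of agent $i$'s policy is a finite set $E_i$ with an initial element $e_0$ and two rules. One computes $e_t$ from $(t,e_{t-1},y_{i,t})$. The other computes the decision at step $t+1$ from $(t,e_t,y_{i,t})$, where $y_{i,0}$ is a dummy. A class is **polynomially encodable** if each instance $I$ has an optimal joint policy with encodings of size polynomial in $|I|$.*

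The update rule is implicit in [18], where it is needed to evaluate a policy. Without it, the next decision would itself be a small encoding of any history.

A *letter* is a triple $\lambda=(u,y,g')$, and a *run* is a word $\omega$ of $H$ letters. Let $\mu_\pi(\omega)$ be its probability under the joint policy $\pi$.

**Definition 5.** *For $0\le t\le H$, form the matrix with entries $\mu_\pi(\omega'\omega'')$, whose rows are the prefixes $\omega'$ of length $t$ and whose columns are the suffixes $\omega''$. The **rank** of $\pi$ is the largest rank of these matrices.*

If $\pi$ has encodings, the law of the suffix given the prefix depends only on $g_t$, $y_t$ and the agents' current encoding elements. Hence

$$\operatorname{rank}(\pi)\le |G|\,|Y|\prod_i|E_i|. \tag{1}$$

**Theorem 1.** *There is a verifier that accepts only yes-instances, and for which any joint policy of rank $\rho$ and value at least $K$ yields a certificate checked in time polynomial in $|I|$ and $\rho$. In particular, every class with optimal policies of polynomial rank is in NP.*

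**Proof.** A certificate lists rational matrices $M_t(\lambda)$ of shape $n_{t-1}\times n_t$, with $n_0=n_H=1$. They define
$$\mu(\lambda_1\cdots\lambda_H)=M_1(\lambda_1)\cdots M_H(\lambda_H).$$
Let $\nu(\omega)=\prod_tP_t(g_t,y_t\mid g_{t-1},u_t)$, and let $R(\omega)$ be the total reward of $\omega$. Two runs *conflict at $(i,t)$* if they give agent $i$ the same observations before step $t$ and different decisions at step $t$. The verifier checks four conditions:

- (a) $\sum_\omega\mu(\omega)^2(\mu(\omega)-\nu(\omega))^2=0$.
- (b) For each $(i,t)$, the sum of $\mu(\omega)\mu(\omega')$ over pairs that conflict at $(i,t)$ is zero.
- (c) $\sum_\omega\mu(\omega)=1$.
- (d) $\sum_\omega\mu(\omega)R(\omega)\ge K$.

*Running time.* The function $\nu$ and each step's reward are products of letter-dependent matrices of dimension at most $|G|$. The indicator of a conflict at $(i,t)$ is a product of indicators on pairs of letters. Pointwise products of such functions are represented by Kronecker products, and at most four factors are needed. To sum a matrix product over all words, sum each step's matrices over the letters and multiply the results. All four checks therefore take polynomial time.

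*Soundness.* By (a), $\mu(\omega)\in\{0,\nu(\omega)\}$, so $\mu\ge0$. By (b), no two runs in the support of $\mu$ conflict. Some joint policy $\pi$ therefore agrees with all of them, and $\mu_\pi=\nu=\mu$ on that support. By (c), $\mu=\mu_\pi$ everywhere. By (d), $\pi$ has value at least $K$.

*Completeness.* Given $\pi$, choose for each $t$ a set of $n_t\le\rho$ prefixes whose rows form a basis of the row space in Definition 5. For each chosen prefix $\omega'$ of length $t-1$, expand the row of $\omega'\lambda$ in the basis at level $t$. These coefficient vectors are the rows of $M_t(\lambda)$.

The row of any word $\omega'\lambda$ is the restriction of the row of $\omega'$ to suffixes that begin with $\lambda$. By induction, $M_1(\lambda_1)\cdots M_t(\lambda_t)$ is thus the coefficient vector of the row of $\lambda_1\cdots\lambda_t$. At level $H$ the basis is one nonzero number. Multiplying each $M_H(\lambda)$ by it gives $\mu=\mu_\pi$.

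Each coefficient vector solves a nonsingular system of order at most $\rho$ whose entries are run probabilities. By Cramer's rule its length is polynomial in $|I|$ and $\rho$. □

### 3.2 The Index of a Protocol

An *origin* of $D$ is the pair $(0,s_0)$, or a pair $(r,\sigma)$ with $r\ge1$ and $\sigma\in S^*$ such that uniformly random actions put the protocol in $\sigma$ after step $r$ with positive probability.

Fix an origin $(r,\sigma)$ and a time $t$ with $r\le t\le T$. A *history* $h_j$ lists agent $j$'s actions and signals in steps $r+1,\dots,t$. Start the protocol in $\sigma$ after step $r$ and feed it the actions of a joint history $h$. Let $W_t(h,s)$ be the probability that it emits the signals of $h$, enters no synchronizing state in these steps, and ends in $s$. Thus $W_r(\varnothing,s)=\mathbf 1[s=\sigma]$, and

$$W_{t+1}(h\,(a,o),s')=\mathbf 1[s'\notin S^*]\sum_sW_t(h,s)\,\Lambda_{t+1}(s',o\mid s,a). \tag{2}$$

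**Definition 6.** *Let $w_{h_i}$ be the vector with entries $W_t(h_i,h_{-i},s)$, indexed by $(h_{-i},s)$. If it is nonzero, the **belief** of $h_i$ is $w_{h_i}$ divided by the sum of its entries. Let $\kappa_i(D)$ be the largest number of distinct beliefs of agent $i$ at one origin and one time. The **index** of $D$ is $\kappa(D)=\max_i\kappa_i(D)$.*

The index does not depend on any task, reward or policy, and $1\le\kappa(D)\le|D|^{2T}$. By (2), appending $(a_i,o_i)$ to $h_i$ acts linearly on $w_{h_i}$. The current belief and $(a_i,o_i)$ therefore determine whether the next vector is zero and, if it is not, the next belief.

**Theorem 2.** *The index can be computed in time polynomial in $|D|$ and $\kappa(D)$. Every instance over $D$ has an optimal joint policy with encodings of size*
$$|E_i|\le\kappa_i(D)\,\bigl(1+T\,|S^*|\,|X|\bigr).$$

**Proof.** *Computing the index.* For two histories $h_i,h_i'$ with the same origin and length, put
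$$\Gamma(s,s')=\sum_{h_{-i}}W_t(h_i,h_{-i},s)\,W_t(h_i',h_{-i},s').$$
By (2), this matrix can be computed one step at a time in polynomial time. Each step sums over two old states and the other agents' new actions and signals. The trace of $\Gamma$ is $\langle w_{h_i},w_{h_i'}\rangle$. Two nonzero nonnegative vectors give the same belief exactly when the Cauchy–Schwarz inequality is tight for them.

Find the origins by graph search. For each origin and agent, keep one history per belief. At each time, extend the kept histories in every way and discard zero vectors and duplicate beliefs. This lists all beliefs within the stated time.

*Splitting at synchronizations.* Let $I(r,g)$ be the part of the instance after step $r$, started in a global state $g$ known to all agents. Let $V(r,g)$ be its optimal value. Let $J(r,g)$ be the same problem, except that the first synchronization, say at step $r'$ in state $g'$, ends it with an extra reward $V(r',g')$.

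Condition any joint policy for $I(r,g)$ on the whole run up to that synchronization. What remains is a joint policy for $I(r',g')$, so it earns at most $V(r',g')$. The agents can also attain $V(r',g')$, because all of them observe $(r',g')$. By backward induction, it is optimal always to follow an optimal policy for $J(r,g)$, where $(r,g)$ is the latest synchronization or the start. At most $1+T|S^*||X|$ such pairs occur, and each corresponds to an origin.

*Solving one part.* Fix an optimal joint policy for $J(r,g)$ and an agent $i$. Let $\eta_j$ list agent $j$'s decisions and observations in steps $r+1,\dots,t$. Let $h_j$ be the history it contains, up to step $\min(t,\tau)$. The probability of $\eta$ and protocol state $s$, with no synchronization, is
$$W_{\min(t,\tau)}(h,s)\prod_jc_j(\eta_j).$$
Here $c_j(\eta_j)$ is the product of agent $j$'s factors $\alpha$ and $Q$ and the indicator that its decisions follow its policy.

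On conditioning on $\eta_i$, the factor $c_i$ cancels. Whatever policy agent $i$ uses, the conditional law of $(\eta_{-i},s)$ therefore depends on $\eta_i$ only through the belief $b$ of $h_i$. This law, together with $x_i$ and $u_i$, determines the next expected reward, including any extra reward. It also determines the law of agent $i$'s next observation, which either ends $J(r,g)$ or updates $(b,x_i)$.

Agent $i$ thus faces a finite-horizon MDP with state $(t,b,x_i)$, and has a best response that depends only on this state. Replace the agents' policies by such best responses, one agent at a time. The value never decreases. The encoding stores $(r,g)$ and the serial number of $b$, and $x_i$ is read from the latest observation. □

### 3.3 Lower Bounds

Fix a protocol $D$ and an agent $i$. The first lemma turns distinct beliefs into distinct numbers.

**Lemma 1.** *There are a cut-off $\tau$, tasks for the first $\tau$ steps, a function $Z$ from global states to $[0,1]$, and an integer $M$, all of description length polynomial in $|D|$, with these properties. Decisions have no effect in those steps, and agent $i$ stays in one task state. The random variable*
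$$\theta=\mathbb E\bigl[Z(g_\tau)\mid\text{agent }i\text{'s observations in steps }1,\dots,\tau\bigr]$$
*has a support $\Theta$ of size at least $\kappa_i(D)$, and every member of $\Theta$ has denominator at most $M$.*

**Proof.** Choose an origin $(r,\sigma)$ and a time $\tau$ at which agent $i$ has $m=\kappa_i(D)$ beliefs. All actions are drawn uniformly.

The task state of each agent $j\ne i$ is a bit $z_j$, which equals 1 through step $r$. At a step $t\in\{r+1,\dots,\tau\}$ with action $a_j$ and signal $o_j$, a bit equal to 1 survives with probability $p_{j,t,a_j,o_j}$. Otherwise it becomes 0 permanently. Introduce a further parameter $p_s$ for each protocol state, and set
$$Z=p_s\prod_{j\ne i}z_j.$$

Suppose that agent $i$ observes the origin, followed by a history with belief $b$ and no further synchronization. For each of the $m$ beliefs this has positive probability. The actions are uniform and the bits do not affect the protocol, so the conditional law of $(h_{-i},s)$ is $b$. Therefore
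$$\theta=\sum_{h_{-i},s}b(h_{-i},s)\;p_s\prod_{j\ne i}\ \prod_{t=r+1}^{\tau}p_{j,t,a_{j,t},o_{j,t}}.$$

Different pairs $(h_{-i},s)$ give different monomials in the parameters. The $m$ beliefs thus give $m$ different polynomials of degree at most $kT$. The product of their pairwise differences is a nonzero polynomial of degree less than $N=kTm^2$. It is nonzero at some point with all coordinates in $\{1/N,\dots,N/N\}$. Use that point as the parameters. Then $|\Theta|\ge m$, and $\log N$ is polynomial in $|D|$.

Choose a common denominator for each step's transition probabilities, and let $\Delta$ be the product of these $\tau$ integers. Its length is polynomial. Every event in the first $\tau$ steps has probability a multiple of $1/\Delta$, and $Z$ is a multiple of $1/N$. Every value of $\theta$, including those arising from other observation sequences, thus has denominator at most $M=N\Delta$. □

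We next describe agent $i$'s task after the cut-off. A *decision graph* is a finite acyclic graph with three kinds of nodes, each with a value $f_v(\theta)$.

- A *leaf* has value $0$, $\pm1$ or $\pm\theta$.
- A *chance node* has a rational distribution on its children, and its value is their expected value.
- A *choice node* has two children, and its value is the larger of theirs.

A *fair mixture* of two nodes is a chance node that gives each probability $1/2$.

For a node $v$, define an instance $I_v$ over $D$. Its first $\tau$ steps are those of Lemma 1. After that the other agents' task states are frozen, so $Z$ no longer changes. At step $\tau+1$, agent $i$'s task state moves to $v$. It then follows one edge per step, and agent $i$ decides at choice nodes. At a leaf, the team is paid the leaf's value with $Z$ in place of $\theta$, and the task stops. All other rewards are zero, and the horizon allows every path to finish.

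Agent $i$ learns nothing further about $Z$ in the graph. Backward induction gives

$$\operatorname{opt}(I_v)=\mathbb E\,f_v(\theta). \tag{3}$$

Moreover, an optimal policy must choose a child of largest value whenever it reaches a choice node with positive probability.

Every $f_v$ is convex, whereas the digits of $\theta$ are not convex functions of it. The next lemma overcomes this by adding one common function to everything. Call a *program* a sequence of functions of $\theta$ that starts with $1$ and $\theta$. Each later function is $\beta\phi+\beta'\phi'$ or $\max(\phi,\phi')$, for earlier functions $\phi,\phi'$ and rationals $\beta,\beta'$.

**Lemma 2.** *From a program one can construct in polynomial time a rational $\delta>0$ and a decision graph with a base node $v_*$, of value $F$, such that each function $\phi$ of the program has nodes $[\phi]^+$ and $[\phi]^-$ of values $F+\delta\phi$ and $F-\delta\phi$.*

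**Proof.** Start with the five leaves, $F=0$ and $\delta=1$. We add one function $\phi''$ at a time.

Suppose $\phi''=\beta\phi+\beta'\phi'$, and put $c=\max(1,|\beta|+|\beta'|)$. The chance node $[\phi'']^\pm$ moves to $[\phi]^{\pm\operatorname{sgn}\beta}$ with probability $|\beta|/c$, to $[\phi']^{\pm\operatorname{sgn}\beta'}$ with probability $|\beta'|/c$, and otherwise to $v_*$. Its value is $F\pm(\delta/c)\phi''$. For each earlier signed node, create a new representative that moves to it with probability $1/c$ and otherwise to $v_*$. The claim now holds with $\delta/c$.

Suppose $\phi''=\max(\phi,\phi')$. Let $v$ be a choice between $[\phi]^+$ and $[\phi']^+$, so $f_v=F+\delta\phi''$. The new base is the fair mixture of $v$ and the old base. Its value is $F'=F+\frac\delta2\phi''$. Then $v$ has value $F'+\frac\delta2\phi''$ and the old base has value $F'-\frac\delta2\phi''$, so they serve as $[\phi'']^+$ and $[\phi'']^-$. For every earlier function $\psi$, the fair mixture of $[\psi]^\pm$ and $v$ has value $F'\pm\frac\delta2\psi$. The claim now holds with $F'$ and $\delta/2$.

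The number of nodes is quadratic in the length of the program, and all numbers have polynomial length. □

We apply this to the digits of $\theta$. Put $B=2\lceil\log_2M\rceil+1$ and $\operatorname{clip}(z)=\max(z,0)-\max(z-1,0)$. For $1\le n\le B$, define

$$\xi_1=\theta,\qquad \chi_n=\operatorname{clip}\bigl(1+M(2\xi_n-1)\bigr),\qquad \xi_{n+1}=2\xi_n-\chi_n. \tag{4}$$

This is a program of size polynomial in $|D|$. For $\theta\in\Theta$, induction shows that $\xi_n\in[0,1]$ has denominator at most $M$ and that $\chi_n=\mathbf 1[\xi_n\ge1/2]$. Indeed, $\xi_n<1/2$ implies $2\xi_n-1\le-1/M$.

We also have $\theta=\sum_{n\le B}2^{-n}\chi_n+2^{-B}\xi_{B+1}$. Distinct members of $\Theta$ differ by at least $M^{-2}>2^{-B}$. Hence $\chi=(\chi_1,\dots,\chi_B)$ is injective on $\Theta$.

**Theorem 3.** *For every protocol $D$ and agent $i$, there is an instance over $D$, of size polynomial in $|D|$, in which every optimal joint policy has rank at least $\kappa_i(D)$ and requires $|E_i|\ge\kappa_i(D)$. If $S^*=\varnothing$, the worst-case size of agent $i$'s smallest optimal encoding is therefore exactly $\kappa_i(D)$.*

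**Proof.** Apply Lemma 2 to (4) together with the functions $\phi_n=2\chi_n-1$. Put $v_{B+1}=v_*$. For $n=B,\dots,1$, let $v_n$ be a choice node. Its first child is the fair mixture of $[\phi_n]^+$ and $v_{n+1}$. Its second child is the fair mixture of $[\phi_n]^-$ and $v_{n+1}$. On $\Theta$ their values differ by $\delta\phi_n=\pm\delta$. An optimal policy for $I_{v_1}$ thus takes the first child of $v_n$ exactly when $\chi_n=1$.

Fix an optimal policy. For each $\theta\in\Theta$, choose a prefix of length $\tau+1$ that has positive probability and yields $\theta$. Choose also a continuation of positive probability that visits $v_1,\dots,v_B$. The decisions in this continuation spell out $\chi(\theta)$, so it has probability zero after the prefix chosen for any other value. These prefixes and continuations form a nonsingular diagonal submatrix of order $|\Theta|\ge\kappa_i(D)$.

Agent $i$'s latest observation is $(\bot,\bot,v_1)$ after every chosen prefix. If two of them led to the same element of $E_i$, the agent would spell out the same digits after both. This contradicts the injectivity of $\chi$, so $|E_i|\ge|\Theta|$. The last claim follows from Theorem 2. □

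Large memory does not by itself imply hardness. The next theorem supplies the reduction.

**Theorem 4.** *There is a polynomial-time algorithm with the following property. For every protocol $D$ and every $\ell\ge1$ with $4^\ell\le\kappa(D)$, there is an advice string of length polynomial in $|D|$. Given this string and any Boolean circuit $C$ with $\ell$ inputs, the algorithm outputs an instance over $D$ that is a yes-instance exactly when $C$ is a tautology.*

**Proof.** Choose $i$ with $\kappa_i(D)=\kappa(D)$. Then $4^\ell\le|\Theta|\le2^B$.

*Covering all assignments.* Let $L:\mathbb F_2^B\to\mathbb F_2^\ell$ be a uniformly random affine map, and put $\zeta(\theta)=L(\chi(\theta))$. The values $\zeta(\theta)$ for $\theta\in\Theta$ are uniform and pairwise independent. By Chebyshev's inequality, a given assignment is missed with probability at most
$$\frac{(1-2^{-\ell})\,2^\ell}{|\Theta|}<2^{-\ell}.$$
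By a union bound, we can fix $L$ so that $\zeta$ maps $\Theta$ onto $\{0,1\}^\ell$.

*The advice.* The exclusive-or of bits $p,q$ is $\max(p-q,q-p)$. So (4) extends to a program of polynomial size that computes, on $\Theta$, all literals $\zeta_n$ and $1-\zeta_n$. Apply Lemma 2 to it. The advice consists of $D$, the data of Lemma 1, the resulting graph with its literal nodes marked, and the number
$$K=\mathbb E\,F(\theta)+\delta.$$

By (3), $\mathbb E\,F(\theta)$ is the value of a deterministic policy for $I_{v_*}$. It lies in $[-1,1]$ and is a sum of run probabilities times rewards. These terms have a common denominator of polynomial length, so $K$ has polynomial length. Nothing in the advice depends on $C$.

*The reduction.* Rewrite $C$ with binary AND and OR gates and with negations only at the inputs. Represent each literal $\phi$ by $[\phi]^+$, each OR gate by a choice node, and each AND gate by a fair mixture.

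Maxima and averages commute with adding $F$. By induction, for each $\theta\in\Theta$, the node of a gate has value $F(\theta)+\delta\gamma(\theta)$, where $\gamma(\theta)\in[0,1]$ equals 1 exactly when the gate is true on $\zeta(\theta)$.

Let $v$ be the node of the output gate, and output $I_v$ with threshold $K$. By (3), its optimal value is $K-\delta\,\mathbb E[1-\gamma(\theta)]$. This reaches $K$ exactly when $C$ is true on all of $\zeta(\Theta)=\{0,1\}^\ell$. □

### 3.4 The Characterization

A circuit with $n$ gates and $d\log_2n$ inputs can be tested for tautology by $n^d$ evaluations. Our assumption says that nondeterminism and advice cannot make the exponent independent of $d$.

**Hypothesis H.** *For every $c$ there is a $d$ such that, for all sufficiently large $n$, no nondeterministic circuit of size $n^c$ recognizes the tautologies among Boolean circuits with at most $n$ gates and $\lfloor d\log_2n\rfloor$ inputs.*

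This is a strengthened analogue of the circuit satisfiability assumption that corresponds to $\mathrm{FPT}\ne\mathrm{W[P]}$ [1]. It is nondeterministic and non-uniform in the manner of [7], and it is required at all large lengths.

We use general circuits because of the recently reported refutation of the Exponential Time Hypothesis [16]. That result concerns clauses of bounded width, and the corresponding question is reported to be open even for CNF formulas of unbounded width [14]. To our knowledge it does not affect H.

**Theorem 5.** *Let $\mathcal C$ be any nonempty class of protocols for a fixed number $k\ge2$ of agents. The following are equivalent:*

1. *$\kappa(D)$ is bounded by a polynomial in $|D|$ on $\mathcal C$.*
2. *$\mathrm{Plan}(\mathcal C)$ is polynomially encodable.*
3. *$\mathrm{Plan}(\mathcal C)$ has optimal policies of polynomial rank.*

*If they hold, $\mathrm{Plan}(\mathcal C)$ is NP-complete. If they fail and Hypothesis H holds, $\mathrm{Plan}(\mathcal C)$ is not in NP.*

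**Proof.** The first condition implies the second by Theorem 2. The second implies the third by inequality (1). The third implies the first by Theorem 3, and implies membership in NP by Theorem 1.

NP-hardness is known already for reward dependence [4], and has a short proof. Fix $D\in\mathcal C$ and take $\tau=0$. Given a graph, let two tasks draw independent uniform vertices, and let each of the two agents then choose one of three colors. The reward is $-1$ if equal vertices get different colors or adjacent vertices get the same color, and is $0$ otherwise. Value $0$ is attainable exactly when the graph is 3-colorable.

Finally, suppose that the first condition fails and that $\mathrm{Plan}(\mathcal C)$ is in NP. For every $d$, there are arbitrarily large $D\in\mathcal C$ with $\kappa(D)\ge|D|^{2d}$. Put $n=|D|$ and $\ell=\lfloor d\log_2n\rfloor$, so that $4^\ell\le\kappa(D)$. Compose the algorithm of Theorem 4 with the NP verifier and hard-wire the advice. Once $n$ is large enough that $\ell\le n$, this gives a nondeterministic circuit of size $n^c$ for the tautology problem in H. The exponent $c$ does not depend on $d$, which contradicts H. □

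The same reduction gives conclusions that do not use H. Here *quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

**Corollary 1.**

*(a) If $\mathcal C$ contains, for every $\ell$, a protocol of size polynomial in $\ell$ and index at least $2^\ell$, then $\mathrm{Plan}(\mathcal C)$ is not in NP unless the polynomial hierarchy collapses.*

*(b) Suppose that, for some $\varepsilon>0$ and all large $\ell$, recognizing 3-DNF tautologies in $\ell$ variables requires nondeterministic circuits of size $2^{\ell^\varepsilon}$. Then $\mathrm{Plan}(\mathcal C)$ has a quasi-polynomial-time verifier if and only if the index is quasi-polynomial on $\mathcal C$.*

**Proof.** (a) Theorem 4 and an NP verifier would give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which collapses the hierarchy [20].

(b) A quasi-polynomial index gives such a verifier by Theorem 2, inequality (1) and Theorem 1. Conversely, take $\ell=\lfloor\log_4\kappa(D)\rfloor$, which is polynomially bounded in $|D|$. A 3-DNF has $O(\ell^3)$ distinct terms. Theorem 4 and the verifier thus give nondeterministic circuits of size quasi-polynomial in $|D|$ for these tautologies. The assumption forces $\ell\le(\log|D|)^{O(1)}$. □

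## 4. EXAMPLES OF PROTOCOLS

Applying Theorem 5 requires only a count of beliefs. We first recover the two examples of [18], and then classify a family in which information flows at every step.

### 4.1 Reward Dependence and Synchronization

The protocol with one non-synchronizing state, one action and one signal per agent has index 1. Its instances are independent local MDPs with a joint reward.

For synchronizing communication, give each agent the actions *wait* and *call*. The protocol enters a synchronizing state exactly when someone calls. Only histories of waiting have nonzero vectors, so the index is again 1. The reward can charge for calls.

We may add any other interaction, such as private messages over an unreliable channel, provided that it is used sparingly. Give each agent a default action-signal pair. Suppose that the protocol synchronizes as soon as some agent has had more than $c$ non-default steps since the last synchronization. Counting histories gives
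$$\kappa_i\le(1+T|A_i||O_i|)^c.$$
For constant $c$, planning is NP-complete, whatever the timing, content or corruption of the messages.

### 4.2 Repeated Sensing

Consider a protocol with no choice of action and no synchronization. It first draws a hidden state $s$, which never changes. In each of $n$ further steps, agent $i$ receives a signal with law $q_i(\cdot\mid s)$. All signals are independent given $s$.

A belief depends only on how often each signal has occurred. If $|O_i|=m$, then
$$\kappa_i\le\binom{n+m-1}{m-1}.$$
With bounded alphabets, planning is therefore NP-complete.

The bound is attained. Take two equally likely hidden states. Let the signal be uniform in one, and have probabilities proportional to the first $m$ primes in the other. By unique factorization, distinct count vectors give distinct likelihood ratios, and hence distinct beliefs. If $m=m(n)\le n$ is unbounded, the index is superpolynomial. Under H this family is outside NP, however slowly the alphabet grows.

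Binary sensors of varying quality also leave NP. With two equally likely hidden states, let the $t$-th signal be correct with odds equal to the $t$-th prime. All $2^n$ likelihood ratios are then distinct. By Corollary 1(a), planning is not in NP unless the polynomial hierarchy collapses.

## 5. EXAMPLES OF LIMITS

The converse in Theorem 5 requires both that the class admit all tasks and that a complexity assumption hold. One protocol explains why restrictions of both kinds appear.

The *recall protocol* $D_n$ has no choice of action and no synchronization. It first draws a uniform position $j\in\{1,\dots,n\}$. In the next $n$ steps it shows agent 1 independent fair bits $\beta_1,\dots,\beta_n$. Its state stores $j$, and also $\beta_j$ once that bit has been drawn. In its last step it shows $j$ to agent 1. Agent 2 sees the state throughout, and any other agents see nothing. There are $3n+1$ states.

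### 5.1 An Easy Class with Exponential Encodings

Follow $D_n$ by one step in which agents 1 and 2 each choose a bit, and agent 2 sees the state again. Allow any reward $R(j,\beta_j,u_1,u_2)$ at that step, and no other reward. These instances are DEC-MDPs. Both agents know $(j,\beta_j)$ when they choose, so the optimal value is
$$\frac1{2n}\sum_{j,\beta}\max_{u_1,u_2}R(j,\beta,u_1,u_2).$$
The class is therefore in P.

For the reward $\mathbf 1[u_1=\beta_j]$, agent 1's encoding must determine all $n$ bits before $j$ is shown. Hence $|E_1|\ge2^n$. This contradicts Theorem 3 of [18].

There is also an optimal policy whose earlier decisions are constant and whose last decisions are functions of the state. Under it, the law of the rest of a run depends only on the time and the current state. Its rank is at most $3n+1$. Theorem 1 thus covers this class, while Theorem 2 of [18] does not.

### 5.2 The Need for an Assumption

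**Theorem 6.** *$\mathrm{Plan}(\{D_n:n\ge1\})$ is in PSPACE and is not polynomially encodable. Consequently, the last assertion of Theorem 5, stated without a hypothesis, would imply $\mathrm{NP}\ne\mathrm{PSPACE}$.*

**Proof.** After the $n$ bits, agent 1's belief about the state is uniform on the pairs $(j,\beta_j)$. Thus $\kappa_1(D_n)\ge2^n$, and Theorem 3 rules out polynomial encodings.

Every other agent has at most $2n$ possible histories at any time. By Theorem 2, some optimal joint policy gives each of these agents an encoding of size at most $2n$. Enumerate all such encodings and their rules in polynomial space. For each choice, agent 1 faces a POMDP of polynomial size with a unary horizon. Depth-first search over its decisions and observations, carrying unnormalized state probabilities, computes the optimal value in polynomial space, as in [17]. □

## 6. CONCLUSIONS

For arbitrary classes of distributed POMDPs, polynomial encodability is sufficient for membership in NP but not necessary, and polynomial rank is a strictly weaker sufficient condition. For protocols with a fixed number of agents and arbitrary tasks, rewards and cut-off times, the two conditions coincide, and a count of beliefs decides both. Under Hypothesis H, the same count decides membership in NP. This gives a setting in which the principle proposed by Shen, Becker and Lesser holds.

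Two questions remain. Our lower bounds use exponentially small differences in value, so they do not identify the classes in which approximate planning is in NP. There is also a gap between Hypothesis H, which suffices for the converse, and $\mathrm{NP}\ne\mathrm{PSPACE}$, which is necessary for it.
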